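\documentclass[a4paper]{amsart}
\usepackage{amssymb,mathtools}
\usepackage{enumerate}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\PW}{\mathrm{PW}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\meas}{\mathrm{meas}}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclarePairedDelimiter{\abs}{|}{|}
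\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\jap}{\langle}{\rangle}

\title[Uncertainty principles in high dimension]
{Uncertainty principles with variable radius in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This note concerns sets in $\RR^d$ that fill a fixed fraction of every ball $B(x,\rho(x))$.
For $\rho\le R$ and functions with Fourier support in a ball of radius $b$, the logarithm of the worst constant in the
Logvinenko-Sereda inequality is determined, up to multiplicative and additive constants independent of $d$, $R$, and $b$.
With $\lambda=R^2b^2/d$, its order is $\min\{\lambda,Rb\}$ if $\rho$ has a fixed Lipschitz constant less than one, and
$\min\{\lambda\log(2+\lambda),Rb\sqrt{\log 2d}\}$ if $\rho$ is merely measurable.
Dropping the Lipschitz assumption, as done in [arXiv:2201.09781], thus has a price in high dimension.
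For the uncertainty principle with error term in Gelfand-Shilov spaces proved there, with all other parameters fixed,
the constant can be chosen independently of $d$ if the exponent $s=\delta\nu+\mu$ is less than $1/2$, and in general it
cannot if $s>1/2$.
\end{abstract}
\maketitle

\section{Introduction and results}

Many observability estimates on $\RR^d$ rest on a comparison of $\norm{f}=\norm{f}_{L^2(\RR^d)}$ with the norm
$\norm{f}_\omega=\norm{f}_{L^2(\omega)}$ on a sensor set. Given $\gamma\in(0,1)$ and $\rho\colon\RR^d\to(0,\infty)$, a
measurable set $\omega\subset\RR^d$ is called \emph{$(\gamma,\rho)$-thick} if
\[
 \abs{B(x,\rho(x))\cap\omega}\ge\gamma\abs{B(x,\rho(x))}\quad\text{for all }x\in\RR^d .
\]
Write $\jap{x}=(1+\abs{x}^2)^{1/2}$, let $R>0$, and let
\begin{equation}\label{eq:parameters}
 0<\mu<1,\qquad \nu\ge1-\mu,\qquad \delta\ge0,\qquad s:=\delta\nu+\mu<1 .
\end{equation}
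Note that this forces $\delta<1$. Suppose that $\omega$ is $(\gamma,\rho)$-thick with $\rho(x)\le R\jap{x}^\delta$, and that
$f$ obeys the Gelfand-Shilov bounds
\begin{equation}\label{eq:GS-full}
 \norm{\jap{x}^n\partial^\beta f}\le D_1D_2^{n+\abs{\beta}}(n!)^\nu(\abs{\beta}!)^\mu,
 \qquad n\in\NN_0,\ \beta\in\NN_0^d,
\end{equation}
with $D_1>0$ and $D_2\ge1$. Then one has the uncertainty principle with error term
\begin{equation}\label{eq:UP}
 \norm{f}^2\le\e^{K(1+\log\frac1\eps)}\norm{f}_\omega^2+\eps D_1^2\quad\text{for all }\eps\in(0,1],
\end{equation}
where $K$ grows at most polynomially in $D_2$. Martin \cite[Theorem~2.3]{Martin} proved this for contractions $\rho$ with a
positive lower bound. Dicke and Seelmann \cite[Theorem~1.1]{DickeS} showed that measurability of $\rho$ is enough.
Their constant depends on $d$, among other things through the overlap in Besicovitch's covering theorem.

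We ask whether the dependence on $d$ can be removed, and whether the regularity of $\rho$ matters for this.
Our main result settles both questions for the space $\PW_b$ of functions in $L^2(\RR^d)$ whose Fourier transform is supported
in $\{\abs{\xi}\le b\}$.

Fix $\gamma,\kappa\in(0,1)$ for the rest of the note. Let $C_\meas(d,R,b)$ be the least constant $C$ such that
$\norm{f}\le C\norm{f}_\omega$ for all $f\in\PW_b$ and all $\omega$ that are $(\gamma,\rho)$-thick for some measurable
$\rho\colon\RR^d\to(0,R]$. Define $C_\Lip(d,R,b)$ in the same way, admitting only $\kappa$-Lipschitz functions $\rho$.

\begin{theorem}\label{thm:main}
Let $d\in\NN$ and $R,b>0$, and put $\lambda=R^2b^2/d$. Then
\begin{align}
 1+\log C_\Lip(d,R,b)&\asymp1+\min\{\lambda,\,Rb\},\label{eq:main-lip}\\
 1+\log C_\meas(d,R,b)&\asymp1+\min\bigl\{\lambda\log(2+\lambda),\,Rb\sqrt{\log(2d)}\bigr\}.\label{eq:main-meas}
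\end{align}
Here, $\asymp$ means that the ratio of the two sides lies between positive constants depending only on $\gamma$ and $\kappa$.
\end{theorem}

In particular, both constants stay bounded as $d\to\infty$ exactly if $Rb=O(\sqrt d)$. For $b\to\infty$, the exponential rate
is of order $Rb$ in the Lipschitz case, uniformly in $d$, and it is larger by the factor $\sqrt{\log(2d)}$ in the measurable
case. The lower bound in \eqref{eq:main-lip} is attained with $\rho\equiv R$, and the one in \eqref{eq:main-meas} with
$R/2\le\rho\le R$. Hence, of the two assumptions on $\rho$ removed in \cite{DickeS}, it is the Lipschitz condition that
accounts for the difference.

The closest earlier results are the quantitative Logvinenko-Sereda inequalities for sets of density $\gamma$ in cubes of side
$L$. Kovrijkine \cite{Kovrijkine} obtained the constant $(C^d/\gamma)^{Cd(Lb+1)}$, see also \cite[Corollary~1.5]{EgidiS}.
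Explicit bounds for Hermite functions are given in \cite{DickeSV}, and Shubin operators with variable radius are treated in
\cite{AlphonseS}. All these bounds depend on $d$. Dimension-free estimates are known for sublevel sets of polynomials and
analytic functions \cite{CarberyW,NazarovSV}, but we are not aware of earlier two-sided bounds for thick sets that are uniform
in $d$. We do not attempt to optimize the dependence on $\gamma$.

We now return to \eqref{eq:UP}. Since
\begin{equation}\label{eq:mean-square}
 \norm{(-\Delta/d)^{n/2}f}^2=d^{-n}\sum_{i_1,\dots,i_n=1}^d\norm{\partial_{i_1}\cdots\partial_{i_n}f}^2,
\end{equation}
the bounds \eqref{eq:GS-full} imply the rotation invariant bounds
\begin{equation}\label{eq:GS}
 \norm{\jap{x}^nf}\le D_1D_2^n(n!)^\nu,\qquad\norm{(-\Delta/d)^{n/2}f}\le D_1D_2^n(n!)^\mu,\qquad n\in\NN_0 .
\end{equation}
For fixed $\mu,\nu,\delta,R,D_2$, let $K_\meas(d)$ be the infimum of all $K\ge1$ such that \eqref{eq:UP} holds whenever $f$ and
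$D_1$ satisfy \eqref{eq:GS} and $\omega$ is $(\gamma,\rho)$-thick with a measurable $\rho(x)\le R\jap{x}^\delta$.
Let $K_\Lip(d)\le K_\meas(d)$ be the analogue for $\kappa$-Lipschitz $\rho$.

\begin{theorem}\label{thm:GS}
Assume \eqref{eq:parameters}, and let $R>0$ and $D_2\ge1$. There are $D_*=D_*(\mu,\nu)\ge1$ and $c_*=c_*(\gamma,\kappa)>0$ such
that the following holds, with $c>0$ independent of $d$.
\begin{enumerate}[\upshape(a)]
\item If $s<1/2$, then $\sup_dK_\meas(d)<\infty$. More precisely, for $q>(2+2\delta)/(1-2s)$ there is
 $K'=K'(\gamma,R,\mu,\nu,\delta,q)$ such that all admissible $f$ and $\omega$ satisfy
 \[
  \norm{f}^2\le K'\eps^{-1}\exp(D_2^q)\norm{f}_\omega^2+\eps D_1^2,\qquad\eps\in(0,1].
 \]
\item Let $s=1/2$. If $RD_2^{1+\delta}\le c_*$, then $\sup_dK_\Lip(d)<\infty$. If $D_2\ge D_*$, then $K_\meas(d)\ge c\log d$ for
 all large $d$, however small $R$ is.
\item If $s>1/2$ and $D_2\ge D_*$, then $K_\Lip(d)\ge c\,d^{1-1/(2s)}$ for all large $d$. This remains true if only functions
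 satisfying \eqref{eq:GS-full} are admitted.
\end{enumerate}
\end{theorem}

By (c), the dimension cannot be removed from \cite[Theorem~1.1]{DickeS} if $s>1/2$. By (a), it can be removed if $s<1/2$,
provided that the power $2/(1-s)$ of $D_2$ appearing there is increased to $q$. We do not claim that the growth rates in (b)
and (c) are optimal, and we do not know whether the lower bound in (b) persists under the stronger hypothesis
\eqref{eq:GS-full}. Part (a) leads to a dimension-free variant of \cite[Corollary~1.2]{DickeS}.

\begin{corollary}\label{cor:obs}
Let $s<1/2$, and let $q$ and $\omega$ be as in Theorem~\ref{thm:GS}\,(a). Let $(\cT(t))_{t\ge0}$ be a strongly continuous
contraction semigroup on $L^2(\RR^d)$. Suppose that for all $g$ and $0<t<t_0\le1$ the function $\cT(t)g$ satisfies
\eqref{eq:GS} with $D_1=C_0t^{-r_1}\norm{g}$ and $D_2=C_0t^{-r_2}$, where $C_0\ge1$, $r_1\ge0$, $r_2>0$. Then
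\[
 \norm{\cT(T)g}^2\le K''\exp\bigl(K''T^{-qr_2}\bigr)\int_0^T\norm{\cT(t)g}_\omega^2\dd t,\qquad T>0,
\]
where $K''$ depends only on $K',q,C_0,r_1,r_2,t_0$, and in particular not on $d$.
\end{corollary}

Our upper bounds keep two ideas of Kovrijkine \cite{Kovrijkine}: the division into a good and a bad part, and the reduction to
analytic functions of one variable. However, good balls are replaced by good points, and the lines through them are chosen at
random. For measurable $\rho$, the role of the covering theorem is taken over by dimension-free maximal inequalities, in the
spirit of Stein and Str\"omberg \cite{SteinS} and Bourgain \cite{Bourgain}. The logarithms in the lower bound come from a
union of thin concentric shells. Every point is the center of a ball that lies mostly in one of the shells, but the radius of
this ball varies rapidly with the point.

\section{Proof of Theorem~\ref{thm:main}}

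In this section, $c$ and $C$ denote positive universal constants, whose values may change. We abbreviate
\[
 N_\ell=\min\{\ell^2b^2/d,\,\ell b\},\qquad N^*=\min\bigl\{\lambda\log(2+\lambda),\,Rb\sqrt{\log(2d)}\bigr\},
\]
and note that $Rb=\sqrt{\lambda d}$. Let $\sigma$ be the uniform probability measure on $S^{d-1}$, and let $Y$ be uniformly
distributed in the unit ball of $\RR^d$. For unit vectors $\theta$ we have
\begin{equation}\label{eq:moments}
 \EE\abs{\theta\cdot Y}\le d^{-1/2},\qquad\EE(1-\abs{Y}^2)\le2/d .
\end{equation}
We write $A_rg(x)=\EE\,g(x+rY)$ and $\cM g=\sup_{r>0}A_r\abs{g}$. Stein's theorem \cite{SteinS} states that
\begin{equation}\label{eq:Stein}
 \norm{\cM g}\le C\norm{g}\quad\text{for all }d\in\NN,\ g\in L^2(\RR^d).
\end{equation}

The plan is as follows. Lemma~\ref{lem:lines} bounds $\norm{f}$ by $\norm{f}_\omega$ whenever many segments issuing from each
point meet $\omega$ in a well spread set. We verify this condition with segments of length about $R$ for Lipschitz $\rho$, and
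of length about $R\sqrt{\log d}$ for measurable $\rho$, see Lemmas~\ref{lem:lip} and~\ref{lem:high}. Low frequencies require a
separate argument in the measurable case, see Lemma~\ref{lem:low}. The examples are constructed in Lemmas~\ref{lem:cylinder}
and~\ref{lem:shells}.

Up to and including Lemma~\ref{lem:low}, we fix $f\in\PW_b$ with $\norm{f}=1$ and a $(\gamma,\rho)$-thick set $\omega$ with
$\rho\le R$. After removing a null set, $\omega$ is a Borel set.

\subsection{Good and bad points}

The function $f$ is entire. For $\ell>0$ put
$F_\ell(x,\theta)=\max\{\abs{f(x+\zeta\theta)}:\zeta\in\CC,\ \abs{\zeta}\le4\ell\}$.
We call $x\in\RR^d$ \emph{$\ell$-good} if $f(x)\neq0$ and
\[
 \int F_\ell(x,\theta)^2\dd\sigma(\theta)\le100\,\e^{50N_\ell}\abs{f(x)}^2 .
\]
By the \emph{mass} of a set we mean the integral of $\abs{f}^2$ over it.

\begin{lemma}\label{lem:good}
The set of $\ell$-good points has mass at least $3/4$.
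\end{lemma}

\begin{proof}
We have $\int\theta_1^{2k}\dd\sigma=(2k-1)!!/\prod_{j<k}(d+2j)\le(2k-1)!!\,d^{-k}$, so that
$\int\e^{v\cdot\theta}\dd\sigma\le\exp(\min\{\abs{v}^2/(2d),\abs{v}\})$ for $v\in\RR^d$. For $\abs{\zeta}\le5\ell$, Plancherel's
theorem thus gives
\[
 \iint\abs{f(x+\zeta\theta)}^2\dd x\dd\sigma
 =\iint\e^{-2(\operatorname{Im}\zeta)\theta\cdot\xi}\abs{\hat f(\xi)}^2\dd\sigma\dd\xi\le\e^{50N_\ell}.
\]
By subharmonicity, $F_\ell(x,\theta)^2$ is at most $25$ times the mean of $\abs{f(x+\zeta\theta)}^2$ over the disc
$\abs{\zeta}\le5\ell$. Hence $\iint F_\ell^2\dd\sigma\dd x\le25\e^{50N_\ell}$, and the points that are not good have mass at most
$1/4$.
\end{proof}

We use the classical Cartan-type estimate behind \cite[Lemma~1]{Kovrijkine} in a potential theoretic form. For a probability
measure $\fm$ on $[0,1]$ let
\[
 V(\fm)=1+\sup_{a\in\RR}\int\log^+\frac1{\abs{t-a}}\dd\fm(t).
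\]
For the uniform distribution $\fm_E$ on a set $E\subset[0,1]$ of positive measure, comparison with an interval centered at
$a$ gives
\begin{equation}\label{eq:V-uniform}
 V(\fm_E)\le3+\log(1/\abs{E}).
\end{equation}

\begin{lemma}\label{lem:local}
Let $\phi$ be entire with $\abs{\phi(0)}=1$ and $\abs{\phi(\zeta)}\le M$ for $\abs{\zeta}\le4$, where $M>1$. Then
$\int\log\abs{\phi}\dd\fm\ge-4V(\fm)\log M$. In particular,
\begin{equation}\label{eq:sublevel}
 \abs{\{t\in[0,1]:\abs{\phi(t)}\le\e^{-Q}\}}\le\exp\Bigl(3-\frac{Q}{4\log M}\Bigr),\qquad Q>0 .
\end{equation}
\end{lemma}

\begin{proof}
By Jensen's formula, $\phi$ has $n\le\log M/\log2$ zeros $a_j$ in $\{\abs{\zeta}<2\}$. Dividing $\phi$ by the Blaschke factors
$2(\zeta-a_j)/(4-\bar a_j\zeta)$ gives a function $g$ without zeros in this disc, with $\abs{g}\le M$ and $\abs{g(0)}\ge1$.
Harnack's inequality for $\log(M/\abs{g})$ shows $\abs{g}\ge M^{-2}$ on $[0,1]$. There, the $j$-th Blaschke factor has modulus
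at least $\abs{t-\operatorname{Re}a_j}/3$. Hence
\[
 \int\log\abs{\phi}\dd\fm\ge-2\log M-n\bigl(\log3+V(\fm)-1\bigr)\ge-4V(\fm)\log M .
\]
Taking for $\fm$ the uniform distribution on the set in \eqref{eq:sublevel} proves the second claim.
\end{proof}

For given $\ell>0$ we write $E_{x,\theta}=\{t\in[0,1]:x+t\ell\theta\in\omega\}$.

\begin{lemma}\label{lem:lines}
Let $p\in(0,1]$ and $H,V_0\ge1$. Suppose that for every $x\in\RR^d$ there is a set of directions $\theta$ of measure at least
$p$ for which $E_{x,\theta}$ carries a probability measure $\fm$ with density at most $H$ and $V(\fm)\le V_0$. Then
\[
 \norm{f}^2\le\frac{3H}{p}\Bigl(\frac{200\,\e^{50N_\ell}}{p}\Bigr)^{4V_0}\norm{f}_\omega^2 .
\]
\end{lemma}

\begin{proof}
Put $M^2=200\e^{50N_\ell}/p$, and let $x$ be $\ell$-good. The directions with $F_\ell(x,\theta)>M\abs{f(x)}$ have measure at most
$p/2$. For the remaining directions from the hypothesis, we apply Jensen's inequality and Lemma~\ref{lem:local} to
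$\phi(\zeta)=f(x+\zeta\ell\theta)/f(x)$ and obtain
\[
 \int_{E_{x,\theta}}\abs{\phi}^2\dd t\ge H^{-1}\int\abs{\phi}^2\dd\fm\ge H^{-1}M^{-8V_0}.
\]
Translation invariance of Lebesgue measure and Lemma~\ref{lem:good} now give
\[
 \norm{f}_\omega^2=\iint\int_{E_{x,\theta}}\abs{f(x+t\ell\theta)}^2\dd t\dd\sigma\dd x
 \ge\frac34\cdot\frac p2\cdot H^{-1}M^{-8V_0}.\qedhere
\]
\end{proof}

A sufficient condition for the hypothesis is that, for some $p>0$,
\begin{equation}\label{eq:radial}
 \int\abs{E_{x,\theta}}\dd\sigma(\theta)\ge2p\quad\text{for all }x\in\RR^d .
\end{equation}
Indeed, then $\abs{E_{x,\theta}}\ge p$ on a set of directions of measure at least $p$, and by \eqref{eq:V-uniform} we may take
$H=1/p$ and $V_0=3+\log(1/p)$.

\subsection{Lipschitz radii}

Let $d\ge2$. We express ball averages through random planes. Let $U\colon\CC=\RR^2\to\RR^d$ be a uniformly distributed linear
isometry, independent of $Y$, and let $y=Y_1+\ii(Y_2^2+\dots+Y_d^2)^{1/2}$. For $z\ne0$ write $\hat z=z/\abs{z}$. Given $Uz$, the
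vector $U(\ii\hat z)$ is uniform on the unit sphere of $(Uz)^\perp$. Therefore,
\begin{equation}\label{eq:plane}
 \text{given $Uz$, the vector $U(\hat zy)$ is uniform in the unit ball of $\RR^d$.}
\end{equation}
Let $v_d$ be the volume of this ball. The variable $y$ has the density $(d-1)v_{d-1}v_d^{-1}(\operatorname{Im}y)^{d-2}$ on the
upper half of the unit disc. Since $v_d\ge2v_{d-1}/d$, this density is at most $d^2$.

\begin{lemma}\label{lem:lip}
If $d\ge2$ and $\rho$ is $\kappa$-Lipschitz, then \eqref{eq:radial} holds with $\ell=6R/(1-\kappa)$ and
$2p=\gamma(1-\kappa)^2/24$.
\end{lemma}

\begin{proof}
Fix $x$, put $a=\ell/3$, and define
\[
 \Phi(z)=z+\rho(x+Uz)\hat zy\quad\text{on }\cA=\{z\in\CC:a\le\abs{z}\le2a\}.
\]
By \eqref{eq:plane}, for each $z\in\cA$ we have $x+U\Phi(z)\in\omega$ with probability at least $\gamma$. The map
$z\mapsto\hat z$ is $1/a$-Lipschitz on $\cA$, so that
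\[
 \abs{\Phi(z)-\Phi(z')}\ge(1-\kappa-R/a)\abs{z-z'}=\tfrac12(1-\kappa)\abs{z-z'}.
\]
Thus $\Phi$ is injective, and its inverse increases areas at most by the factor $4/(1-\kappa)^2$. Since $\abs{\Phi}\le\ell$,
polar coordinates give
\begin{align*}
 3\pi a^2\gamma&\le\frac4{(1-\kappa)^2}\,\EE\abs{\{w\in\CC:\abs{w}\le\ell,\ x+Uw\in\omega\}}\\
 &\le\frac{8\pi\ell^2}{(1-\kappa)^2}\int\abs{E_{x,\theta}}\dd\sigma.\qedhere
\end{align*}
\end{proof}

\subsection{Measurable radii and high frequencies}

For measurable $\rho$, a typical ray may meet $\omega$ in a set whose density is a negative power of $d$. The next lemma shows
that this set is nevertheless well spread. At distance $a$ from the starting point, an interval of length about
$R^2/a+R/\sqrt d$ contains a piece of it with probability bounded from below.

\begin{lemma}\label{lem:shadow}
There is a universal $c_1\in(0,1)$ with the following property. Let $d\ge4$, $a\ge2R$, and
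$4\gamma^{-1}(2R/\sqrt d+R^2/a)\le h\le a/3$. Put $I=[a,a+3h]$ and $\eta=c_1\gamma^2d^{-4}$. Then, for every $x_0\in\RR^d$, the set
\[
 \Omega=\bigl\{\theta\in S^{d-1}:\abs{\{t\in I:x_0+t\theta\in\omega\}}\ge\eta h\bigr\}
\]
satisfies $\sigma(\Omega)\ge c_1\gamma^2$.
\end{lemma}

\begin{proof}
We may take $x_0=0$. The set $\omega$ is covered by $\{x:\abs{x}\notin I\}$, the cone over $\Omega$, and
$\omega_1=\{t\theta\in\omega:t\in I,\ \theta\notin\Omega\}$. Let $x=t\theta$ with $t\in[a+h,a+2h]$, and let $r=\rho(x)$. Then
\[
 \bigl|\abs{x+rY}-\abs{x}\bigr|\le\frac{\bigl|\abs{x+rY}^2-\abs{x}^2\bigr|}{\abs{x}}\le2R\abs{\theta\cdot Y}+\frac{R^2}a .
\]
By \eqref{eq:moments} and Markov's inequality, $\abs{x+rY}\notin I$ has probability at most $\gamma/4$. The direction of $x+rY$
makes an angle less than $\pi/2$ with $\theta$. Its law is absolutely continuous and invariant under rotations fixing
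$\theta$. Hence it belongs to $\Omega$ with probability at most $\cS\one_\Omega(\theta)$, where $\cS$ is the spherical maximal
operator of Lemma~\ref{lem:sphere}. Consequently,
\begin{equation}\label{eq:three}
 \tfrac34\gamma\le\cS\one_\Omega(\theta)+\cM\one_{\omega_1}(t\theta).
\end{equation}

We average this over $t\theta=Uz$, where $z$ is uniform in $\cA=\{a+h\le\abs{z}\le a+2h\}$ and independent of $U$. By
Lemma~\ref{lem:sphere}, the first term contributes at most $C\sigma(\Omega)^{1/2}$. Let $\cM_2$ be the maximal operator in the
plane. By \eqref{eq:plane} and the bound for the density of $y$, we have for each fixed $z$
\[
 \EE\,\cM\one_{\omega_1}(Uz)\le\pi d^2\,\EE\,\cM_2(\one_{\omega_1}\circ U)(z).
\]
Since $\cM_2$ is bounded on $L^2(\RR^2)$, the second term contributes at most $Cd^2(\EE\abs{U^{-1}(\omega_1)}/\abs{\cA})^{1/2}$.
Here $\abs{\cA}\ge2\pi ah$, and $\EE\abs{U^{-1}(\omega_1)}\le4\pi a\eta h$ by the definition of $\omega_1$. Thus
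$\frac34\gamma\le C\sigma(\Omega)^{1/2}+C\sqrt{c_1}\,\gamma$, which proves the claim if $c_1$ is small.
\end{proof}

\begin{lemma}\label{lem:high}
There is $K_1=K_1(\gamma)$ such that for $d\ge4$ we have
\[
 \norm{f}\le\exp\bigl(K_1(Rb\sqrt{\log d}+\log d)\bigr)\norm{f}_\omega .
\]
\end{lemma}

\begin{proof}
Put $m=\lceil\log d\rceil\le d$ and $\ell=96R\sqrt m/\gamma$. Divide $[1/2,1]$ into intervals $J_1,\dots,J_m$ of length $1/(2m)$.
Lemma~\ref{lem:shadow} applies to each $I=\ell J_j$, since $a\ge\ell/2$ and $h=\ell/(6m)=16R/(\gamma\sqrt m)$.
Put $p=c_1\gamma^2/2$. It follows that, for every $x$ and for a set of directions of measure at least $p$, there are at least
$pm$ indices $j$ with $\abs{E_{x,\theta}\cap J_j}\ge\eta/(6m)$.

Let $\fm$ be the arithmetic mean of the uniform distributions on these sets $E_{x,\theta}\cap J_j$. Its density is at most
$H=6/(p\eta)$. At most three of the intervals $J_j$ have distance less than $1/(2m)$ from a given real number, and for these we
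use \eqref{eq:V-uniform}. Among the others, the $i$-th on either side has distance at least $i/(2m)$. Hence
\[
 V(\fm)\le1+\frac1{pm}\Bigl(9+3\log\frac{6m}\eta+2\sum_{i=1}^m\log\frac{2m}i\Bigr).
\]
The last sum is at most $2m$, and $m\ge\log d$, so that $V(\fm)$ is bounded in terms of $\gamma$ alone. The claim now follows
from Lemma~\ref{lem:lines} and $N_\ell\le\ell b$.
\end{proof}

\subsection{Measurable radii and low frequencies}

We show that for many points $x$ the function $f$ is not too small on most of $B(x,r)$, simultaneously for all $r\le R$.
Lemma~\ref{lem:local} gives this on average over $r$, and Lemma~\ref{lem:radius} passes from the average to each radius at a
polynomial cost.

\begin{lemma}\label{lem:low}
There is $K_0=K_0(\gamma)\ge2$ such that the following holds. If $Q:=K_0(1+\lambda)\log(2+\lambda)\le d/6$, then
$\norm{f}\le C\gamma^{-1}\e^Q\norm{f}_\omega$.
\end{lemma}

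\begin{proof}
Put $k=\lceil2Q\rceil\le3Q\le d/2$ and $M=10Q^2\e^{25\lambda}$. Since $\log Q\le\log K_0+2\log(2+\lambda)$, we have for large
$K_0$, uniformly in $\lambda$,
\begin{equation}\label{eq:choice-Q}
 4(3+4\log Q)\log M\le C(\log K_0)^2(1+\lambda)\log(2+\lambda)\le Q .
\end{equation}
For $j\in\ZZ$ let $Z_j=\{\e^j<\abs{f}\le\e^{j+1}\}$ and $W_j=\{\abs{f}>\e^{j-Q}\}$. Summing a geometric series gives
$\sum_j\e^{2j}\abs{W_j}\le2\e^{2Q}$. Let $G_j$ be the function that Lemma~\ref{lem:radius} associates with $\one_{W_j}$. Then
\[
 \sum_j\int_{Z_j}G_j^2\abs{f}^2\dd x\le\e^{2-2k}\sum_j\e^{2j}\abs{W_j}\le2\e^{2-2Q}.
\]
Let $X$ be the set of $R$-good points $x$ such that $G_j(x)\le\gamma/4$ for the index $j$ with $x\in Z_j$. If $K_0$ is large,
then $X$ has mass at least $1/2$ by Lemma~\ref{lem:good} and the last estimate.

Let $x\in X\cap Z_j$, outside the null set of Lemma~\ref{lem:radius}, and put $\psi(u)=1-A_u\one_{W_j}(x)\in[0,1]$. For $r\le R$
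we have
\[
 \frac1r\int_0^r\psi(u)\dd u\le\EE\,\abs{\{t\in[0,1]:\abs{f(x+trY)}\le\e^{-Q}\abs{f(x)}\}}.
\]
Since $x$ is good and $N_R\le\lambda$, the event $F_R(x,Y/\abs{Y})>M\abs{f(x)}$ has probability at most $Q^{-4}$. Outside this
event, \eqref{eq:sublevel} applies to $\zeta\mapsto f(x+\zeta rY)/f(x)$, and by \eqref{eq:choice-Q} it bounds the measure on the
right by $Q^{-4}$. Lemma~\ref{lem:radius} and $\psi^2\le\psi$ therefore give, for large $K_0$,
\[
 \psi(r)\le Ck(2Q^{-4})^{1/2}+\gamma/4\le\gamma/2\quad\text{for all }r\le R .
\]
In particular, $\omega\cap W_j$ fills at least the fraction $\gamma/2$ of $B(x,\rho(x))$. Hence
\[
 \cM(\one_\omega f)(x)\ge\tfrac12\gamma\,\e^{j-Q}\ge\tfrac12\gamma\,\e^{-Q-1}\abs{f(x)}.
\]
It remains to square this, integrate over $X$, and apply \eqref{eq:Stein}.
\end{proof}

\subsection{The examples}

Both examples are built from Gaussians. For $a>0$ and real $\beta$ with $\abs{\beta}\le a$ let
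\[
 g_\beta(x)=(a/\pi)^{k/4}\e^{-(a-\ii\beta)\abs{x}^2/2},\qquad x\in\RR^k .
\]
Then $\abs{g_\beta}^2$ and $\abs{\hat g_\beta}^2$ are probability densities proportional to $\e^{-a\abs{x}^2}$ and
$\e^{-a'\abs{\xi}^2}$, where $a'=a/(a^2+\beta^2)\ge1/(2a)$. By the exponential Markov inequality, their tails beyond the radii $r$
and $b$ are at most $2^{k/2}\e^{-ar^2/2}$ and $2^{k/2}\e^{-b^2/(4a)}$, respectively. Let $P_b$ be the orthogonal projection onto
$\PW_b$. If $a=b/r$ and $rb\ge4k$, we conclude that
\begin{equation}\label{eq:tails}
 \norm{g_\beta}_{\{\abs{x}\ge r\}}\le\e^{-rb/16},\qquad\norm{g_\beta-P_bg_\beta}\le\e^{-rb/16}.
\end{equation}

\begin{lemma}\label{lem:cylinder}
We have $C_\Lip(d,R,b)\ge\frac13\exp(c(1-\gamma)^2N_R)$, even if only $\rho\equiv R$ is admitted.
\end{lemma}

\begin{proof}
Put $\tau=(1-\gamma)/2$ and $k=\min\{d,\lfloor\tau^2\lambda/64\rfloor\}$. If $k=0$, the claim follows from $C_\Lip\ge1$. Otherwise,
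write $x=(x',x'')\in\RR^k\times\RR^{d-k}$ and let
\[
 \omega=\{\abs{x'}\ge r\},\qquad r=\tau R\sqrt{k/d}.
\]
The unit ball of $\RR^d$ contains a product of balls of radii $\sqrt{k/d}$ and $\sqrt{1-k/d}$, which gives
$v_kv_{d-k}\le(\e d/k)^{k/2}v_d$, with $v_0=1$. Hence the complement of $\omega$ fills at most the fraction
$v_kv_{d-k}v_d^{-1}(r/R)^k\le(\sqrt\e\,\tau)^k\le1-\gamma$ of any ball of radius $R$.

We have $rb=\tau\sqrt{\lambda k}\ge8k$, so that \eqref{eq:tails} applies with $b/2$ in place of $b$. Let
$h(x)=(P_{b/2}g_0)(x')\chi(x'')$ with a normalized $\chi\in\PW_{b/2}$ on $\RR^{d-k}$, where $\chi$ is omitted if $k=d$. Then
$h\in\PW_b$, $\norm{h}\ge1-\e^{-rb/32}$, and $\norm{h}_\omega\le2\e^{-rb/32}$. Thus $3C_\Lip\ge2C_\Lip+1\ge\e^{rb/32}$. Finally,
$rb\ge c\tau^2N_R$.
\end{proof}

\begin{lemma}\label{lem:shells}
There is $\Lambda_0=\Lambda_0(\gamma)$ with the following property. Suppose that $\Lambda:=\min\{\lambda,d/\log(2d)\}\ge\Lambda_0$,
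and put $r=4R\sqrt{d/\Lambda}$. Then there are a measurable $\rho\colon\RR^d\to[R/2,R]$, a $(\gamma,\rho)$-thick set
$\omega\supset\{\abs{x}\ge r\}$, and $h\in\PW_b\setminus\{0\}$ with $\norm{h}_\omega\le\e^{-cN^*}\norm{h}$.
\end{lemma}

\begin{proof}
Note that $r\ge R$, $rb\ge4d$, and $rb\ge N^*$. With a phase $\vartheta\in\RR$ to be chosen below, set
\begin{gather*}
 \varphi(x)=\frac{2\pi\abs{x}^2}{R^2}+\vartheta,\qquad
 \eta=\frac{12\pi r}{(1-\gamma)R\sqrt d}=\frac{48\pi}{(1-\gamma)\sqrt\Lambda},\\
 \omega=\{\abs{\sin\varphi}\le\eta\}\cup\{\abs{x}\ge r\}.
\end{gather*}
For $\abs{x}>r+R$ let $\rho(x)=R$, so that $B(x,\rho(x))\subset\omega$. For $\abs{x}\le r+R$ let $\rho=\rho(x)>0$ be the unique
number with $R^2/2<\rho^2\le R^2$ and $\varphi(x)+2\pi\rho^2/R^2\in\pi\ZZ$. Since $\abs{x}\le2r$, \eqref{eq:moments} gives
\begin{align*}
 \EE\abs{\sin\varphi(x+\rho Y)}&\le\frac{2\pi}{R^2}\,\EE\bigl|2\rho\,x\cdot Y-\rho^2(1-\abs{Y}^2)\bigr|\\
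 &\le2\pi\Bigl(\frac{4r}{R\sqrt d}+\frac2d\Bigr)\le(1-\gamma)\eta .
\end{align*}
By Markov's inequality, $\omega$ is $(\gamma,\rho)$-thick.

Now take $k=d$ and $a=b/r$ in the definition of $g_\beta$, and let
\[
 h_0=g_0\sin^n\varphi,\qquad h=P_bh_0,\qquad
 n=\Bigl\lfloor\frac{R^2b}{4\pi r}\Bigr\rfloor=\Bigl\lfloor\frac{\sqrt{\lambda\Lambda}}{16\pi}\Bigr\rfloor .
\]
The mean of $\sin^{2n}$ over a period is at least $2^{-n}$, so that we can choose $\vartheta$ with $\norm{h_0}\ge2^{-n/2}$.
Expanding $\sin^n\varphi$ writes $h_0$ as a combination of functions $g_\beta$ with $\abs{\beta}\le4\pi n/R^2\le a$, where the
moduli of the coefficients sum to one. By \eqref{eq:tails},
\[
 \norm{h}\ge2^{-n/2}-\e^{-rb/16},\qquad\norm{h}_\omega\le\eta^n+2\e^{-rb/16}.
\]
From $n\le rb/(4\pi)$ we get $2^{n/2}\le\e^{rb/32}$. Therefore $h\ne0$ and
\[
 \norm{h}_\omega\le C\bigl((2\eta)^n+\e^{-rb/32}\bigr)\norm{h}.
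\]
If $\Lambda_0$ is large, then $(2\eta)^n\le\exp(-c\sqrt{\lambda\Lambda}\log\Lambda)$. The quantity $\sqrt{\lambda\Lambda}\log\Lambda$
equals $\lambda\log\lambda$ if $\Lambda=\lambda$, and it is at least $cRb\sqrt{\log(2d)}$ otherwise. In both cases it is at least
$cN^*$. Since $N^*\ge c\Lambda_0$, the prefactor can be absorbed into the exponential.
\end{proof}

It remains to put the pieces together.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first treat the upper bounds for $d\le d_0$, where $d_0=d_0(\gamma)\ge4$ is specified below. The $5r$-covering lemma, applied
to the balls $B(x',\rho(x'))$ with $x'\in B(x,R)$, shows that $\omega$ fills at least the fraction $10^{-d}\gamma$ of $B(x,2R)$.
In polar coordinates, this gives \eqref{eq:radial} with $\ell=2R$ and $2p=10^{-d}\gamma/d$. Since $N_{2R}\le4N_R\le CN^*$,
Lemma~\ref{lem:lines} yields both upper bounds.

Let $d>d_0$. The upper bound in \eqref{eq:main-lip} follows from Lemmas~\ref{lem:lines} and~\ref{lem:lip}, because
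$N_\ell\le(\ell/R)^2N_R$. For \eqref{eq:main-meas}, let $Q$ be as in Lemma~\ref{lem:low}. If $Q\le d/6$, then
$\lambda\log(2+\lambda)\le d$ and $2+\lambda\le2d$, so that $\lambda\log(2+\lambda)\le\sqrt{d\lambda\log(2d)}$. Hence
$N^*=\lambda\log(2+\lambda)$ and $Q\le2K_0(1+N^*)$, and Lemma~\ref{lem:low} gives the claim.
If $Q>d/6$ and $d_0$ is large, then $\lambda\ge\sqrt d$. It follows that $\log d\le Rb$, $\log(2d)\le3\log(2+\lambda)$, and
$d\le12K_0\lambda\log(2+\lambda)$. Hence $Rb\sqrt{\log(2d)}\le6\sqrt{K_0}\,N^*$, and Lemma~\ref{lem:high} gives the claim.

The lower bound in \eqref{eq:main-lip} follows from Lemma~\ref{lem:cylinder} and $C_\Lip\ge1$. The one in \eqref{eq:main-meas}
follows from Lemma~\ref{lem:shells} if $\Lambda\ge\Lambda_0$. Otherwise, $\lambda$ or $d$ is bounded in terms of $\gamma$. Since
$Rb\le d+N_R$, the ratio $N^*/(1+N_R)$ is then bounded in terms of $\gamma$ as well, and $C_\meas\ge C_\Lip$ completes the proof.
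\end{proof}

\section{Proof of Theorem~\ref{thm:GS}}

\subsection{Upper bounds}

As in \cite{DickeSV,DickeS}, the decay of $f$ lets us ignore the structure of $\omega$ far from the origin. Let $f$ satisfy
\eqref{eq:GS}. For $L\in\NN$ put
\[
 r=\e D_2L^\nu,\qquad b=\e\sqrt d\,D_2L^\mu,\qquad R_L=R\jap{2r}^\delta .
\]
Taking $n=L$ in \eqref{eq:GS} shows that $\norm{f}_{\{\abs{x}>r\}}$ and $\norm{f-P_bf}$ are at most $D_1\e^{-L}$. Since
$\delta<1$, we have $R_L\le r$ once $L$ is large in terms of $R,\nu,\delta$. If $\rho(x)>R_L$, then $\abs{x}>2r$ and thus
$B(x,R_L)\subset\{\abs{\cdot}>r\}$. Hence $\omega\cup\{\abs{x}>r\}$ is $(\gamma,\min\{\rho,R_L\})$-thick, and $\min\{\rho,R_L\}$ is
$\kappa$-Lipschitz if $\rho$ is. Let $C_L$ denote $C_\meas(d,R_L,b)$ or $C_\Lip(d,R_L,b)$, as appropriate. Applying its
definition to $P_bf$, we obtain
\[
 \norm{f}\le C_L\bigl(\norm{f}_\omega+2D_1\e^{-L}\bigr)+D_1\e^{-L}.
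\]
Whenever $C_L\le\e^{L/2}$, this gives
\begin{equation}\label{eq:UP-L}
 \norm{f}^2\le2\e^L\norm{f}_\omega^2+18\e^{-L}D_1^2 .
\end{equation}
The parameter in Theorem~\ref{thm:main} is now $\lambda=R_L^2b^2/d\le9\e^4R^2D_2^{2+2\delta}L^{2s}$, and this bound does not
involve $d$.

Let $s<1/2$. If $L\ge D_2^q$, then $\lambda\le9\e^4R^2L^{2s+(2+2\delta)/q}$, and the exponent is less than one. By
\eqref{eq:main-meas}, there is $L_0$, independent of $d$ and $D_2$, such that \eqref{eq:UP-L} holds for all $L\ge L_0+D_2^q$.
The choice $L=\lceil L_0+D_2^q+\log(18/\eps)\rceil$ proves (a).

Let $s=1/2$, and let $\rho$ be $\kappa$-Lipschitz. If $RD_2^{1+\delta}\le c_*$ with $c_*$ small, then \eqref{eq:main-lip} gives
$C_L\le\e^{L/2}$ for all $L$ beyond a bound independent of $d$. This proves the first claim in (b).

\subsection{Lower bounds}

The following lemma turns band-limited functions into Gelfand-Shilov functions, with constants that do not depend on $d$.

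\begin{lemma}\label{lem:transfer}
There are $c_0,C_1>0$ and $D_*\ge1$, depending only on $\mu$ and $\nu$, with the following property. Let $L\in\NN$,
$\abs{x_0}=L^\nu$, and $b=\sqrt d\,L^\mu$. Let $h\in\PW_b$ satisfy $\norm{h}=1$ and $\norm{h}_{B(0,c_0L^{1-\mu})}\ge1/2$. Then there
is $f$ satisfying \eqref{eq:GS} with $D_1=1$ and $D_2=D_*$ such that
\[
 \abs{f(x_0+\cdot)}\le\abs{h},\qquad\norm{f}\ge\e^{-C_1L}.
\]
If $\hat h$ is supported in $[-L^\mu,L^\mu]^d$, then $f$ also satisfies \eqref{eq:GS-full}.
\end{lemma}

\begin{proof}
In this proof, $c$ and $C$ depend only on $\mu$ and $\nu$. Put $p=1/(1-\mu)$. By \cite[Chapter~IV, \S\S7--8]{GelfandS}, there is an
entire function $\psi\not\equiv0$ with $\abs{\psi(u+\ii v)}\le C\exp(-c\abs{u}^p+C\abs{v}^p)$. After a real translation, a
normalization, and passing to $\psi(\zeta)\psi(-\zeta)$, we may assume that $\psi$ is even and $\psi(0)=1$. Then
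\[
 \Psi(z)=\psi\bigl(L^{-1/p}(z_1^2+\dots+z_d^2)^{1/2}\bigr)^L
\]
is entire on $\CC^d$, and $\abs{\Psi}\ge2^{-L}$ on $B(0,c_0L^{1-\mu})$ for suitable $c_0$. Let $z=x+\ii y$, and write the square
root as $u+\ii v$. Then $u^2-v^2=\abs{x}^2-\abs{y}^2$ and $u^2+v^2\le\abs{x}^2+\abs{y}^2$, so that $\abs{v}\le\abs{y}$ and
$\abs{x}\le\abs{u}+\abs{y}$. Consequently,
\[
 \abs{\Psi(x+\ii y)}\le C^L\exp(-c\abs{x}^p+C\abs{y}^p).
\]
For $\abs{\alpha}=j\ge1$, we apply Cauchy's inequality with the radii $\alpha_ij^{-\mu}$, whose sum is $j^{1/p}$. This gives
$\abs{\partial^\alpha\Psi(x)}\le C^{L+j}j^{\mu j}\e^{-c\abs{x}^p}$. Using $\jap{x_0+x}\le2L^\nu+\abs{x}$, $L^n\le\e^Ln!$, and
$1/p\le\nu$, we arrive at
\[
 \jap{x_0+x}^n\abs{\partial^\alpha\Psi(x)}\le C^{L+n+\abs{\alpha}}(n!)^\nu(\abs{\alpha}!)^\mu,
 \qquad n\in\NN_0,\ \alpha\in\NN_0^d .
\]
Moreover, $\norm{(-\Delta/d)^{j/2}h}\le L^{\mu j}\le\e^{L}(j!)^\mu$. In the case of the cube, the same bound holds for every
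$\norm{\partial^\alpha h}$ with $\abs{\alpha}=j$.

Let $f(x_0+x)=C_2^{-L}\Psi(x)h(x)$ with $C_2$ large. The Leibniz rule splits a derivative of order $m$ into $2^m$ terms, and
$j!(m-j)!\le m!$. In the case of the cube, this proves \eqref{eq:GS-full}. In general, it proves \eqref{eq:GS} by the triangle
inequality for the mean square in \eqref{eq:mean-square}. The remaining claims follow from the bounds for $\abs{\Psi}$.
\end{proof}

From now on, $c>0$ and all implicit constants may depend on every parameter except $d$. Suppose that $h$ is as in the lemma and
that $\norm{h}_{\omega-x_0}^2\le\e^{-cd}$. Inserting $f$ and $\eps=\e^{-2C_1L}/2$ into \eqref{eq:UP} gives
$cd\le(K+1)(2+2C_1L)$. For $K\ge1$ this implies, with a new constant $c$,
\begin{equation}\label{eq:K-lower}
 K\ge c\,d/L .
\end{equation}
For all large $d$, we now construct such $h$ together with an admissible $\omega$. We take $x_0=L^\nu d^{-1/2}(1,\dots,1)$.

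\begin{proof}[Proof of the second claim in Theorem~\ref{thm:GS}\,(b)]
Let $L=\lfloor d/\log d\rfloor$ and $b=\sqrt d\,L^\mu$. We apply Lemma~\ref{lem:shells} with $R_1=R(L^\nu/2)^\delta$ in place of
$R$. Since $s=1/2$, both $\lambda=4^{-\delta}R^2L$ and $\Lambda$ are of order $d/\log d$, and $N^*$ is of order $d$. We obtain a
set $\omega_0$, a radius function $\rho_0\le R_1$, and a normalized $h\in\PW_b$ with $\norm{h}_{\omega_0}^2\le\e^{-cd}$. The
complement of $\omega_0$ lies in $B(0,r)$, where $R_1\le r=O(L^{\delta\nu}\sqrt{\log d})=o(L^{1-\mu})$. Thus $h$ satisfies the
hypothesis of Lemma~\ref{lem:transfer}.

Let $\omega=x_0+\omega_0$. If $\abs{x-x_0}\le r+R_1$, then $\abs{x}\ge L^\nu/2$ because $\nu\ge1-\mu$, and we put
$\rho(x)=\rho_0(x-x_0)\le R\jap{x}^\delta$. Elsewhere we put $\rho(x)=\min\{R,R_1\}$, so that $B(x,\rho(x))\subset\omega$. Hence
$\omega$ is admissible, and \eqref{eq:K-lower} gives $K_\meas(d)\ge c\log d$.
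\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:GS}\,(c)]
Let $R'=\min\{R,\kappa\}$, so that $\rho(x)=R'\jap{x}^\delta$ is $\kappa$-Lipschitz. Fix a Schwartz function $g$ on $\RR$ with
$\norm{g}_{L^2}=1$ and $\operatorname{supp}\hat g\subset[-1,1]$, and put $a=\e^2\norm{g}_{L^1}^2$. Let $L$ be the least integer
with $L^s\ge2a\sqrt d/((1-\gamma)R')$. Then $L$ is of order $d^{1/(2s)}$, and $L/\sqrt d\to\infty$. Define
\[
 h(x)=L^{\mu d/2}\prod_{i=1}^dg(L^\mu x_i),\qquad Z=\{\abs{h}^2\ge(L^\mu/a)^d\},\qquad\omega=\RR^d\setminus(x_0+Z).
\]
We have $\norm{h}=1$ and $\int\abs{x}^2\abs{h}^2=O(dL^{-2\mu})=o(L^{2-2\mu})$, so that Lemma~\ref{lem:transfer} applies, including
its last statement. Furthermore,
\[
 \abs{Z}\le(aL^{-\mu})^d,\qquad\norm{h}_{\omega-x_0}^2\le(L^\mu/a)^{d/2}\norm{h}_{L^1}=\e^{-d}.
\]

It remains to check thickness. If $\abs{x_0+x}<L^\nu/2$, then at least half of the coordinates of $x$ satisfy
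$\abs{x_i}\ge L^\nu/(4\sqrt d)$. Since $\mu+\nu\ge1$, this implies
\[
 \abs{h(x)}^2\le L^{\mu d}\Bigl(\norm{g}_{L^\infty}\sup_{\abs{u}\ge L/(4\sqrt d)}\abs{g(u)}\Bigr)^d<(L^\mu/a)^d
\]
for large $d$. Hence $x_0+Z$ does not meet $B(0,L^\nu/2)$. A ball $B(x,\rho(x))$ that meets $x_0+Z$ therefore has
$\jap{x}\ge L^\nu/4$, and it contains a cube of side $R'L^{\delta\nu}/(2\sqrt d)$. By the choice of $L$, the set $x_0+Z$ fills at
most the fraction $(1-\gamma)^d$ of such a ball. Thus $\omega$ is $(\gamma,\rho)$-thick, and \eqref{eq:K-lower} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:obs}]
We use Miller's telescoping argument \cite{Miller}. Let $a=qr_2$ and $0<\tau<t_0$. For $t\in[\tau/2,\tau]$, apply
Theorem~\ref{thm:GS}\,(a) to $\cT(t)g$ with $\eps D_1^2=\exp(-\tau^{-a})\norm{g}^2$. Averaging over $t$ and using contractivity
gives $M\ge1$, depending only on the stated parameters, such that
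\[
 \e^{-M\tau^{-a}}\norm{\cT(\tau)g}^2-\e^{-(M+1)\tau^{-a}}\norm{g}^2\le\int_0^\tau\norm{\cT(t)g}_\omega^2\dd t .
\]
Define $\vartheta\in(0,1)$ by $\vartheta^{-a}=1+1/M$. For $T<t_0$, use this estimate with $\tau=\vartheta^j(1-\vartheta)T$ and with
$\cT(\vartheta^{j+1}T)g$ in place of $g$. The sum over $j\ge0$ telescopes to the claim. Larger $T$ are covered by contractivity.
\end{proof}

\appendix

\section{Averages over spheres and balls}

We prove the two estimates for averaging operators used above. The techniques are standard, see
\cite{SteinS,Bourgain,Rubio}, but we need the results in a specific form.

For a bounded Borel function $g$ on $S^{d-1}$, let $S_\alpha g(\theta)$ be its mean over the points at angle $\alpha$ from
$\theta$, and let $\cS g=\operatorname{ess\,sup}_{0<\alpha<\pi/2}\abs{S_\alpha g}$.

\begin{lemma}\label{lem:sphere}
For $d\ge4$ we have $\norm{\cS g}_{L^2(\sigma)}\le C\norm{g}_{L^2(\sigma)}$ with a universal constant $C$.
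\end{lemma}

\begin{proof}
Each $S_\alpha$ is a contraction on $L^2(\sigma)$. By approximation and Fatou's lemma, it suffices to consider polynomials $g$.

Let first $d=4$, and let $D$ act as multiplication by $n+1$ on spherical harmonics of degree $n$. Then
$S_\alpha=\sin(\alpha D)/(D\sin\alpha)$, that is,
\[
 \frac{\sin\alpha}\alpha S_\alpha=\e^{-\alpha D}+m(\alpha D),\qquad m(u)=\frac{\sin u}u-\e^{-u}.
\]
The first term is $\e^{-\alpha}$ times a Poisson integral, whose maximal operator is bounded on $L^2(S^3)$. We have
$\abs{m(u)}\le C\min\{u,1/u\}$ and $\abs{um'(u)}\le C\min\{u,1\}$. Write $m=\sum_{j\in\ZZ}m_j$ using a smooth dyadic partition of
unity. The fundamental theorem of calculus, the Cauchy-Schwarz inequality, and Parseval's identity give
\[
 \norm[\Big]{\sup_\alpha\abs{m_j(\alpha D)g}}^2
 \le2\norm{m_j}_{L^2(\mathrm du/u)}\norm{um_j'}_{L^2(\mathrm du/u)}\norm{g}^2\le C2^{-\abs{j}}\norm{g}^2 .
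\]
Summing the square roots proves the claim for $d=4$.

For $d>4$, let $W\colon\RR^4\to\RR^d$ be a uniformly distributed linear isometry. For $v\in S^3$ we have
$S_\alpha g(Wv)=\EE[S_\alpha(g\circ W)(v)\mid Wv]$, where the mean on the right is taken in $S^3$. Hence
$\norm{\cS g}^2\le\EE\,[\cS(g\circ W)(v)^2]$. Averaging over $v$ and using the case $d=4$ gives
$\norm{\cS g}^2\le C^2\,\EE\norm{g\circ W}^2=C^2\norm{g}^2$.
\end{proof}

\begin{lemma}\label{lem:radius}
Let $k\in\NN$ with $k\le d/2$, and let $g\in L^2(\RR^d)$. There is $G\ge0$ with $\norm{G}\le\e^{-k}\norm{g}$ such that, for almost
every $x$ and all $r>0$,
\[
 \abs{1-A_rg(x)}\le Ck\Bigl(\frac1r\int_0^r\abs{1-A_ug(x)}^2\dd u\Bigr)^{1/2}+G(x),
\]
where $C$ is universal.
\end{lemma}

\begin{proof}
Let first $g$ be a Schwartz function, and put
\[
 \cG g(x)=\Bigl(\int_0^\infty\abs{t^k\partial_t^kA_{\sqrt t}\,g(x)}^2\,\frac{\mathrm dt}t\Bigr)^{1/2}.
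\]
With $u=\sqrt t\abs{\xi}$, the Fourier multiplier of $A_{\sqrt t}$ is $\Gamma(\frac d2+1)(u/2)^{-d/2}J_{d/2}(u)$. Differentiating
its power series shows that the multiplier of $t^k\partial_t^kA_{\sqrt t}$ is
$(-1)^k\Gamma(\frac d2+1)(u/2)^{k-d/2}J_{d/2+k}(u)$. The Weber-Schafheitlin integral \cite[\S13.41]{Watson} reads
\[
 \int_0^\infty\frac{J_n(u)^2}{u^l}\dd u
 =\frac{\Gamma(l)\,\Gamma(n+\frac{1-l}2)}{2^l\,\Gamma(\frac{1+l}2)^2\,\Gamma(n+\frac{1+l}2)},\qquad0<l<2n+1 .
\]
With $n=d/2+k$ and $l=d-2k+1$, Plancherel's theorem gives
\[
 \norm{\cG g}^2=(2k-1)!\prod_{j=0}^{k-1}\frac{d-2j}{4(d-2j-1)}\,\norm{g}^2\le2^k(k!)^2\norm{g}^2 .
\]

Let $\phi(t)=1-A_{\sqrt t}\,g(x)$ and $I=[(1-\eta)r^2,r^2]$ with $0<\eta\le1/2$. Let $P$ be the Taylor polynomial of $\phi$ of
degree $k-1$ at $r^2$. On $I$ we have, by the Cauchy-Schwarz inequality,
\[
 \abs{\phi-P}\le\frac{\abs{I}^{k-1}}{(k-1)!}\int_I\abs{\phi^{(k)}}\dd t\le\frac{(2\eta)^{k-1/2}}{(k-1)!}\,\cG g(x)=:\frac{G(x)}k .
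\]
Expanding $P$ in Legendre polynomials shows that $\abs{P(r^2)}^2\le k^2\abs{I}^{-1}\int_I\abs{P}^2$. Therefore
\begin{equation}\label{eq:Legendre}
 \abs{\phi(r^2)}\le k\Bigl(\frac1{\abs{I}}\int_I\abs{\phi}^2\dd t\Bigr)^{1/2}+G(x).
\end{equation}
Moreover, $\norm{G}\le k^2(2\eta)^{k-1/2}2^{k/2}\norm{g}\le\e^{-k}\norm{g}$ if $\eta$ is a small universal constant.

For general $g$, take Schwartz functions $g_i\to g$ in $L^2$. Since $\cG$ is sublinear and bounded, $\cG g_i$ converges in $L^2$,
and almost everywhere along a subsequence. For every $x$, we also have $A_{\sqrt t}\,g_i(x)\to A_{\sqrt t}\,g(x)$ uniformly on
$I$. Thus \eqref{eq:Legendre} passes to the limit, and the substitution $t=u^2$ proves the claim.
\end{proof}

\end{document}
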